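# Local Minimax Rates for Noisy Optimization of Smooth Functions in Few Rounds of Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of an $\alpha$-Hölder function on $[0,1]^d$ from $n$ noisy evaluations. Wang, Balakrishnan and Singh bounded the error near a reference function in terms of the volumes of its level sets. Their algorithm uses $\log_2 n$ rounds of queries, and their bound carries extra powers of $\log n$. Under the same level set assumption, we show that $O(\log\log n)$ rounds give their guarantee at every reference function. When the rate is polynomially slower than $n^{-1/2}$, a constant number of rounds suffices, and $O(\log^* n)$ rounds remove the logarithms. For level sets of volume $O(t^\beta)$ with $0<\beta\le d/\alpha$, we determine the minimax exponent for every number of rounds. For example, if $\beta<d/(2\alpha)$, the minimax error with $B\ge3$ rounds has exact order $(\log_{(B-1)}n/n)^{\alpha/(2\alpha+d-\alpha\beta)}$, where $\log_{(r)}$ is the $r$-fold logarithm. Two rounds are polynomially worse.

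## 1 Introduction

Let $f$ be an unknown $\alpha$-Hölder function on $\mathcal X=[0,1]^d$. An algorithm queries at most $n$ points. At a query $x_i$ it observes $f(x_i)$ plus independent standard normal noise. It then returns a point $\hat x$, whose error is
$$\mathfrak L(\hat x;f)=f(\hat x)-f^*,\qquad f^*=\min_{\mathcal X}f .$$

Wang, Balakrishnan and Singh [1] analyzed this problem near a reference function $f_0$. Let $\mu_{f_0}(t)$ be the volume of the level set $L_{f_0}(t)=\{x:f_0(x)\le f_0^*+t\}$, and for a constant $\omega>5+d/\alpha$ let
$$\varepsilon_n^{\mathsf U}(f_0)=\sup\{\varepsilon>0:\ \varepsilon^{-(2+d/\alpha)}\mu_{f_0}(\varepsilon)\ge n/\log^\omega n\}.$$
Their main theorem gives error $O((\varepsilon_n^{\mathsf U}(f_0)+n^{-1/2})\log^\gamma n)$ when the level sets of $f_0$ are regular. The algorithm does not know $f_0$, and it works in $\lfloor\log_2n\rfloor$ rounds. They also show that a single round of uniform queries can be polynomially worse.

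This leaves open how much adaptivity the local rate requires. The question matters whenever experiments can run in parallel but each takes a long time. It is also tied to the logarithmic factors in the rate. Our results are the following.

1. **A stronger upper bound** (Theorem 1). The guarantee of [1] holds at every reference function with $O(\log\log n)$ rounds. A constant number suffices if $\varepsilon_n^{\mathsf U}(f_0)$ is polynomially larger than $n^{-1/2}$. In that regime $O(r)$ rounds reduce the logarithmic overhead in sample size to $\log_{(r)}n$, and $O(\log^*n)$ rounds remove it.

2. **A local lower bound** (Theorem 2). In the same regime, every $B$-round algorithm pays a factor $\log_{(B)}n$ in sample size, even if it knows $f_0$.

3. **The trade-off under polynomial growth** (Theorem 3). Suppose $\mu_{f_0}(t)\lesssim t^\beta$. For $0<\beta<d/\alpha$ we compute the minimax exponent for each $B$. It reaches the fully adaptive value at an explicit finite number of rounds $B^*$. From then on we give the rate up to constants, except at isolated values of $\beta$. For $\beta=d/\alpha$ we give the rate up to constants for every $B$, and order $\log\log n$ rounds are necessary to approach $n^{-1/2}$.

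Successive elimination alone approaches the optimal exponent only in the limit of many rounds. We exploit the fact that a regular level set lies in a bounded number of cubes of comparable volume, so it can be learned from a sparse random sample. The learned set may miss the minimizer. In that case the minimizer belongs to an exceptional set of very small volume, which one more round can isolate.

### 1.1 Related Work

The closest work is [1], whose framework and level set assumption we adopt. Rates governed by level set volumes also appear in [2, 3]. The integral in our upper bound is the Hölder analogue of one used in certified Lipschitz optimization [4, 5]. For that problem, Zhao [6] gives a fully sequential algorithm whose cost is within a factor $\log\log(1/\varepsilon)$ of the integral. Paquier et al. [7] show that a passive design has expected error $O((\log n/n)^{\alpha/(2\alpha+d)})$ on the whole Hölder class, and state a lower bound of that order for sequential designs. Under the fixed-probability criterion used here, Theorem 1 removes this logarithm near $f_0\equiv0$.

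For cumulative regret in Lipschitz bandits, order $\log\log n$ batches are necessary and sufficient [8], even when the zooming dimension is unknown [9]. Belitser, Ghosal and van Zanten [10] show that finitely many stages suffice to estimate a unique nondegenerate maximum when $\alpha>2$. Our assumptions allow flat regions, several minimizers and any $\alpha>0$.

Several of our tools are borrowed. Median elimination [11] removes the union bound from best-arm selection. Agarwal et al. [12] established the trade-off between rounds and iterated logarithms for finitely many arms. Our filter combines their schedule with sequential thresholding [13], and Theorem 2 is a continuum counterpart of their lower bound. Level sets are learned by the Occam argument of [14]. Changing measure one round at a time is standard for batched bandits [15]. The new ingredients are the search for exceptional regions, which reaches the optimal exponent in finitely many rounds, and the nested construction that matches it.

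## 2 Background and Notation

Throughout,
$$D=d/\alpha,\qquad p=2+D.$$
We write $|S|$ for Lebesgue measure and $\mathbb B(z,\rho)$ for a Euclidean ball. Let $\log^*n$ be the largest $r$ for which the $r$-fold natural logarithm of $n$ is at least $1$. For $r\le\log^*n$, we denote this iterate by $\log_{(r)}n$. For larger $r$ we set $\log_{(r)}n=1$.

Constants $C,c$, and those implicit in $\lesssim$ and $\asymp$, depend only on the parameters of the function classes. They never depend on $n$ or on the number of rounds. All results are for $n$ larger than such a constant.

### 2.1 Queries in Rounds

**Definition 1.** A *$B$-round algorithm* chooses, in each of $B$ rounds, a finite list of queries as a function of earlier responses and an internal random seed. The lengths of the lists may depend on the data, but their total is at most $n$. After the last round the algorithm outputs $\hat x$.

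Passive algorithms have $B=1$, and fully active algorithms have $B=n$.

### 2.2 Local Minimax Rates

Let $\Sigma^\alpha(M)$ consist of the functions on $\mathcal X$ whose partial derivatives of orders $0,\dots,\lceil\alpha\rceil-1$ are bounded by $M$, and whose derivatives of the highest of these orders are Hölder with exponent $\alpha-\lceil\alpha\rceil+1$ and constant $M$. Up to the value of $M$, this is the class of [1] for non-integer $\alpha$. For integer $\alpha$ it is slightly larger.

**Definition 2.** An algorithm *attains $\varepsilon$ at $f_0$* if
$$\sup_{f\in\Sigma^\alpha(M),\ \|f-f_0\|_\infty\le2\varepsilon}\ \Pr_f[\mathfrak L(\hat x;f)\ge\varepsilon]\le1/4 .$$

The ratio of radius to error is the one in the lower bound of [1]. Their upper bound uses a radius smaller than the error, so our requirement is stronger.

## 3 Main Results

### 3.1 Assumptions

Let $N(S,\delta)$ be the least number of Euclidean balls of radius $\delta$ that cover $S$.

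**(A1)** $f_0\in\Sigma^\alpha(M)$.

**(A2)** $N(L_{f_0}(t),\delta)\le C_0[1+\mu_{f_0}(t)\delta^{-d}]$ for all $t,\delta\in(0,c_0]$.

Let $\Theta$ be the class of functions satisfying both conditions. As in [1], (A2) concerns only the reference function. We assume smoothness on all of $\mathcal X$. This is the case $\kappa=\infty$ of [1], in which they carry out their main proofs. We do not revisit their pre-screening step for finite $\kappa$.

### 3.2 Upper Bound

Define
$$H_{f_0}(\varepsilon)=\int_{\mathcal X}\frac{dx}{(f_0(x)-f_0^*+\varepsilon)^{p}},\qquad \eta_k=\frac{D}{2p}\Big(\frac p{p+2}\Big)^{k-1}.$$

**Theorem 1.** There are constants $C$ and $\gamma$ with the following property. For all integers $1\le k\le\log n$ and $1\le r\le\log^*n$, there is an algorithm with $(k-1)(r+1)+1$ rounds that attains $\varepsilon$ at $f_0$ for every $f_0\in\Theta$ and every $\varepsilon\ge n^{-1/2+\eta_k}\log^\gamma n$ satisfying
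$$n\ \ge\ Ck^3\,H_{f_0}(\varepsilon)\,\log_{(r)}n. \tag{1}$$
The algorithm depends only on $n,k,r,d,\alpha$ and $M$.

The case $r=1$ gives a direct comparison with [1]. It is derived in the Appendix.

**Proposition 1.** For $1\le k\le\log n$, one algorithm with $2k-1$ rounds attains
$$\max\{\varepsilon_n^{\mathsf U}(f_0),\ n^{-1/2+\eta_k}\log^\gamma n\}$$
at every $f_0\in\Theta$.

*Remark 1.* Since $\eta_k$ decays geometrically, some $k=O(\log\log n)$ has $n^{\eta_k}\le2$. This recovers the bound of [1] with exponentially fewer rounds and no logarithmic factor in front of $\varepsilon^{\mathsf U}_n$. If $\varepsilon_n^{\mathsf U}(f_0)\ge n^{-1/2+\eta}$ for a fixed $\eta>0$, then $O(\log(1/\eta))$ rounds suffice. Three rounds suffice if $\varepsilon_n^{\mathsf U}(f_0)\ge n^{-2\alpha/(4\alpha+d)}\log^\gamma n$.

### 3.3 Lower Bound

The next theorem needs no regularity of level sets, and the algorithm may know $f_0$.

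**Theorem 2.** For each $\eta>0$ there is $c>0$ such that the following holds for large $n$ and all $B\ge1$. If $f_0\in\Sigma^\alpha(M/2)$, $\varepsilon\ge n^{-1/2+\eta}$ and
$$n\le c\,\varepsilon^{-p}\mu_{f_0}(\varepsilon)\log_{(B)}n,$$
then no $B$-round algorithm attains $\varepsilon$ at $f_0$.

*Remark 2.* By Fubini's theorem,
$$H_{f_0}(\varepsilon)\le\int_{\mathcal X}\max\{f_0-f_0^*,\varepsilon\}^{-p}=p\int_\varepsilon^\infty\mu_{f_0}(t)\,t^{-p-1}dt. \tag{2}$$
Suppose $\mu_{f_0}(ut)\lesssim u^b\mu_{f_0}(t)$ for all $u\ge1$ and some $b<p$. Then $H_{f_0}(\varepsilon)\asymp\varepsilon^{-p}\mu_{f_0}(\varepsilon)$. Where both theorems apply, this is the local minimax sample size up to constants. It is achieved in $O(\log^*n)$ rounds, and achieving it requires $\log^*n-O(1)$ rounds.

### 3.4 Level Sets with Polynomial Growth

For $0<\beta\le D$, let $\Theta_\beta$ consist of the $f_0\in\Theta$ with $\mu_{f_0}(t)\le C_1t^\beta$ for all $t>0$. Let $R_{n,B}$ be the infimum of the $\varepsilon$ that a single $B$-round algorithm can attain at every $f_0\in\Theta_\beta$. The fully adaptive exponent found in [1] is
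$$a_*=\frac1{p-\beta}=\frac{\alpha}{2\alpha+d-\alpha\beta}.$$

Given a real number $a_0$, define $a_1,a_2,\dots$ by
$$\beta a_{i+1}=\begin{cases}pa_i-1,&i=0,1,\\ \min\{pa_i-1,\ \ 2a_i+\beta a_{i-1}-1\},&i\ge2.\end{cases}\tag{3}$$
Each map $a_0\mapsto a_i$ is a continuous increasing bijection of $\mathbb R$. Let $\rho_B$ be the value of $a_0$ for which $a_B=0$, and let
$$B^*=\min\{B:\rho_B\ge a_*\}.$$

**Theorem 3.** Let $C_0$ and $C_1$ be sufficiently large in terms of $d,\alpha,\beta,M$.

(a) If $\beta<D$ and $B\le B^*$, then with $a=\min\{\rho_B,a_*\}$,
$$n^{-a}\lesssim R_{n,B}\lesssim n^{-a}\log^6n .$$

(b) If $\beta<D$, $B\ge B^*$ and $\rho_{B^*}>a_*$, then
$$R_{n,B}\asymp\Big(\frac{\log_{(B-B^*+2)}n}{n}\Big)^{a_*}.$$
If $\rho_{B^*}=a_*$, the lower bound still holds, and the upper bound holds with $B^*+1$ in place of $B^*$.

(c) If $\beta=D$, then with $\theta=d/(2\alpha+d)$, for all $B\ge1$,
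$$R_{n,B}\asymp n^{-(1-\theta^B)/2}.$$

The following facts about (3) are proved in the Appendix.

**Proposition 2.** Let $0<\beta<D$.

1. If $a_i\le a_*$, then $a_{i+1}\le a_i$, with strict inequality if $a_i<a_*$.
2. If $a_0=a_*$, then $a_1=a_2=a_*$ and $\beta a_3=(p+2)a_*-2<\beta a_*$. The minimum defining $a_4$ is attained only by its first entry.
3. We have $3\le B^*<\infty$ and $\rho_{B^*+1}>a_*$. Moreover, $B^*=3$ exactly when $\beta\le D/2$, and $B^*\le4$ exactly when $\beta^2\le p(D-\beta)$.
4. For each $B$, at most one $\beta$ satisfies $\rho_B=a_*$.

*Example 1.* Let $d=\alpha=1$ and $\beta=1/3$. The exponents for one, two and three rounds are $1/3$, $10/27$ and $3/8=a_*$. The exact rate is $(\log\log n/n)^{3/8}$ with three rounds and $(\log\log\log n/n)^{3/8}$ with four.

*Remark 3.* By part (c), attaining $n^{-1/2}$ up to logarithms on $\Theta_D$ requires order $\log\log n$ rounds. The general round count in Remark 1 therefore has optimal order.

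## 4 The Algorithm

Set $\ell=\lceil\log n\rceil$ and $m=n/\ell^{12}$. Let $T$ be the least power of two exceeding $\max\{1,2M\}$. The *levels* are the powers of two in $[m^{-1/2},T]$. There are $O(\ell)$ of them.

### 4.1 Cells and Probes

For $0<t\le T$, partition $\mathcal X$ into dyadic cubes whose side is the largest power of two not exceeding $\min\{1,t^{1/\alpha}\}$. These are the *$t$-cells*. They have volume $\asymp t^D$, and the partitions are nested. Cells of different levels are treated as different objects even if they coincide as sets. Write $f_Q=\inf_Qf$.

**Lemma 1.** Let $Q$ be a $t$-cell and $\sigma\ge1$. From at most $C_P\sigma t^{-2}$ non-adaptive queries, where $C_P=C_P(d,\alpha,M)$, one can compute a number $\hat f_Q$ and a point $x_Q\in\mathcal X$ with the following property. For each $u\ge1$, with probability at least $1-e^{-\sigma u^2}$,
$$|\hat f_Q-f_Q|\le ut/8\qquad\text{and}\qquad f(x_Q)\le\hat f_Q+ut/8. \tag{4}$$

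We call this a *probe* of $Q$ with confidence $\sigma$. A probe is *accurate* if (4) holds with $u=1$. Every probe uses fresh queries.

### 4.2 Surveys

The algorithm is specified by an integer $r\le\log^*n$ and by a set of $k\le\log n$ rounds, including the first and the last, in which a *survey* takes place.

It keeps a growing list of subsets of $\mathcal X$, initially $\{\mathcal X\}$. Let $W_j(y)$ be the union of the listed sets of volume at most $y$ at the start of survey $j$. Let $\mathcal V$ be the set of powers of two between the volume of a cell of the smallest level and $1$, inclusive.

Survey $j$ has four steps.

1. For each level $t$ and each $v\in\mathcal V$ with $W_j(v)\neq\emptyset$, draw $\lceil nt^2/\ell^5\rceil$ independent uniform points from $W_j(v)$. Probe the $t$-cell containing each point with confidence $2\ell$.

2. Let $U_j$ be the minimum of $\hat f_Q+t/8$ over all survey probes so far, where $t$ is the level of $Q$. Set $\hat x$ to the corresponding $x_Q$.

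3. For each level $t$, consider the $t$-cells for which a probe in step 1 gave $\hat f_Q\le U_j+t$. Cover them by at most $\ell$ dyadic cubes, each a union of $t$-cells, so that the union $F_{j,t}$ of these cubes has the least possible volume.

4. Define the *floor* of a $t$-cell $Q$ and the *zone* of level $t<T$ by
$$\phi_j(Q)=\min_{i\le j}\big\{U_i+t\,\mathbf 1[Q\not\subseteq F_{i,t}]\big\},\qquad Z_{j,t}=\bigcup_{i\le j:\ U_i<U_j+2t}F_{i,2t}.$$
Put $Z_{j,T}=\mathcal X$, and add all zones to the list.

The output is $\hat x$ after the last survey.

### 4.3 Checks and Filters

The floor is a prediction of how low $f$ can be on a cell. After each survey $j$, two procedures look for cells that violate it. Both start in the next round and run alongside any other work. Work scheduled after the last round is dropped.

A probe of a $t$-cell $Q$ *passes* if $\hat f_Q\le\phi_j(Q)-t/2$. To *record* a family of $t$-cells means to add to the list, for each $v\in\mathcal V$, the union of those members that are contained in $W_j(v)$.

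**Check (one round).** For each level with $|Z_{j,t}|\le\ell mt^p$, probe all $t$-cells in $Z_{j,t}$ with confidence $2\ell$. Record those that pass.

**Filter ($r$ rounds).** For $1\le i\le r$ put
$$\lambda_i=\log_{(r+1-i)}n,\qquad \sigma_i=Ak\lambda_i,\qquad A=6p+3 .$$
Thus $\lambda_{i+1}=e^{\lambda_i}$, $\lambda_i\ge i$ and $\lambda_r=\log n$. Let $K_t$ be the number of $t$-cells in $Z_{j,t}$, and give level $t$ the query allowance
$$b_t=2C_P\sigma_1K_tt^{-2}+n/\ell^3 .$$
Level $t$ is run if $\sum_{s\ge t}b_s\le n/(2k)$, where the sum is over levels. Its candidates are the $t$-cells contained in $Z_{j,t}\cap W_j(m^2t^{p+2})$.

In the $i$-th round of the filter, probe each remaining candidate with confidence $\sigma_i$ and discard it unless it passes. Abandon the level if a round would exceed its allowance. Record the remaining candidates after round $r$, and also after round $r-1$ if $r\ge2$.

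Surveys use $O(n/\ell)$ queries in total, checks use $O(\ell^4m)$, and filters use at most $n/2$. The budget is therefore respected. The list never has more than $O(\ell^3)$ members.

## 5 Proofs of Main Theorems

### 5.1 Proof of Lemma 1

Divide the closure of $Q$ into $K^d$ equal closed cubes. On each, use tensor Lagrange interpolation on a regular grid of $\lceil\alpha\rceil^d$ nodes. Its Lebesgue constant $\Lambda$ depends only on $d$ and $\alpha$. By Taylor's theorem, the interpolation error is at most $C(1+\Lambda)MK^{-\alpha}t$. This is at most $t/16$ for a suitable constant $K$.

Query each node $\lceil C'\sigma t^{-2}\rceil$ times and interpolate the averages. For large $C'$, with probability at least $1-e^{-\sigma u^2}$, all averages are within $ut/(16\Lambda)$ of their means. Each interpolant is then within $ut/8$ of $f$ on its cube. Take $\hat f_Q$ and $x_Q$ to be the overall minimum of the interpolants and a point where it is reached. ∎

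### 5.2 Proof of Theorem 1

Fix $f_0\in\Theta$, $f\in\Sigma^\alpha(M)$ with $\|f-f_0\|_\infty\le2\varepsilon$, and a minimizer $x^*$ of $f$. The error is always below $T$, so we may assume $2m^{-1/2}\le\varepsilon<T$. Let $\tau$ be the level with $\varepsilon/2<\tau\le\varepsilon$.

At survey $j$, call a $t$-cell $Q$

- *exceptional* if $f_Q<\phi_j(Q)-t/4$;
- *deep* if $f_Q\le\phi_j(Q)-t$.

An accurate probe passes if its cell is deep, and does not pass if its cell is not exceptional.

The *target* of survey $j$ is the deep cell of largest level that contains $x^*$, if there is one. Floors decrease with $j$, so later targets are contained in earlier ones. We say that survey $j$ *has width $y$* if its target is contained in $W_j(y)$. The first survey has width $1$. Once a set of volume at most $y$ containing a target is listed, every later survey with a target has width $y$.

The main lemma describes how widths decrease. Put $\nu(t)=\mu_{f_0}(15t)+t^D$.

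**Lemma 2.** With probability at least $3/4$, all survey probes are accurate, and the following statements hold whenever survey $j$ has a target $Q$ of level $t\ge\tau$ and has width $y$.

(a) $y>\ell mt^p$.

(b) $Q\subseteq Z_{j,t}$ and $|Z_{j,t}|\le Ck\nu(t)$. If (1) holds, then $|Z_{j,t}|\le nt^p$.

(c) If $|Z_{j,t}|\le\ell mt^p$, the check lists a set that contains $Q$ and has volume at most $y/(\ell mt^2)$.

(d) Suppose (1) holds and $y\le m^2t^{p+2}$. After $r$ rounds the filter lists a set that contains $Q$ and has volume at most $y/(mt^2)$. If $r\ge2$, then after $r-1$ rounds it lists such a set of volume at most $y/(mt^2)+|Z_{j,t}|\log^{2-A}n$.

We first deduce the theorem. Suppose that the event of Lemma 2 holds and $\mathfrak L(\hat x;f)\ge\varepsilon$. Then $U_j\ge f(\hat x)\ge f^*+\tau$ for all $j$, so the $\tau$-cell containing $x^*$ is always deep. Hence
$$\text{every survey has a target of level at least }\tau. \tag{5}$$
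We derive a contradiction from (5).

Place the surveys in rounds $1+(j-1)(r+1)$, so that each filter finishes before the next survey. Put
$$q=\frac p{p+2},\qquad y_1=1,\qquad y_{j+1}=n(y_j/m^2)^q .$$
We claim that survey $j$ has width $y_j$. Assume this for some $j<k$. Let $t$ be the level of its target, and put $u=(y_j/m^2)^{1/(p+2)}$.

- If $t\le u$, part (b) lists a set containing the target with volume at most $nu^p=y_{j+1}$.
- If $t>u$, part (d) lists one with volume at most $y_j/(mu^2)=mu^p\le y_{j+1}$.

This proves the claim.

The numbers $Y_j=n^{D/2}y_j$ satisfy $Y_{j+1}=\ell^{24q}Y_j^q$. Since $q/(1-q)=p/2$, we obtain $Y_k\le\ell^{12p}n^{Dq^{k-1}/2}$. Part (a) at the last survey gives $m\tau^p<y_k$, and therefore
$$\tau<\ell^{18}n^{-1/2+\eta_k}.$$
This contradicts the assumption on $\varepsilon$ when $\gamma=19$. ∎

#### 5.2.1 Proof of Lemma 2

There are at most $n$ probes in surveys and checks, each with confidence $2\ell$. With probability at least $1-1/n$ all of them are accurate. We work on this event, on which $U_j\ge f^*$ for all $j$.

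*Exceptional cells are rare.* Fix $j$, $t$ and $v\in\mathcal V$, and condition on the history before survey $j$. For $u\in\mathbb R$ and a union $F$ of at most $\ell$ dyadic cubes as in step 3, let $X(F,u)$ be the union of the $t$-cells $Q'$ with
$$f_{Q'}<u+t\,\mathbf 1[Q'\not\subseteq F]-t/4 .$$
There are at most $n^C$ admissible cubes, and for fixed $F$ the sets $X(F,u)$ are nested in $u$. So there are at most $e^{C\ell^2}$ distinct sets $X(F,u)$.

A set occupying more than a fraction $C'\ell^7/(nt^2)$ of $W_j(v)$ is missed by the sample in step 1 with probability at most $e^{-C'\ell^2}$. For large $C'$, a union bound shows that with probability at least $1-1/n$ no such $X(F,u)$ is missed, for any $j,t,v$.

The set $X(F_{j,t},U_j)$ is missed. Indeed, every sampled $t$-cell $Q'$ has $f_{Q'}\ge\hat f_{Q'}-t/8\ge U_j-t/4$. If in addition $Q'\not\subseteq F_{j,t}$, then $f_{Q'}>U_j+7t/8$.

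Let $X_{j,t}$ be the union of the exceptional $t$-cells. It is contained in $X(F_{j,t},U_j)$, and $|W_j(v)|\le C\ell^3v$. Consequently
$$|X_{j,t}\cap W_j(y)|\le\frac{Cy}{\ell^2mt^2}\qquad\text{for all }y>0. \tag{6}$$
To pass from $v\in\mathcal V$ to general $y$, note that a nonempty $W_j(y)$ is contained in $W_j(v)$ for some $v\in\mathcal V$ with $v\le2y$.

*Parts (a) and (c).* The target is exceptional, lies in $W_j(y)$ and has volume $\gtrsim t^D$. So (6) gives (a). In a check, deep cells pass and every passing cell is exceptional. Thus (c) follows from (6) and the inclusion in (b).

*Part (b).* We show more generally that for every level $s\ge t$, the zone $Z_{j,s}$ contains $Q$ and has volume at most $Ck\nu(s)$. This is clear for $s=T$.

For $s<T$, the $2s$-cell containing $x^*$ is not deep. Since every $U_i\ge f^*$, there must be an $i\le j$ such that this cell lies in $F_{i,2s}$ and $U_i<f^*+2s$. It follows that $Q\subseteq Z_{j,s}$ and $U_j<f^*+2s$.

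Every cover $F_{i',2s}$ in the union defining $Z_{j,s}$ therefore has $U_{i'}<f^*+4s$. The cells that it must contain have infimum below $f^*+7s$. They thus meet
$$L_f(7s)\subseteq L_{f_0}(7s+4\varepsilon)\subseteq L_{f_0}(15s).$$
Put $\delta=(\mu_{f_0}(15s)+(2s)^D)^{1/d}$. If $15s>c_0$ or $\delta>\min\{c_0,1/2\}$, then $\nu(s)\gtrsim1$ and the volume bound is trivial.

Otherwise (A2) covers $L_{f_0}(15s)$ by at most $2C_0$ balls of radius $\delta$. These meet at most $2\cdot3^dC_0\le\ell$ dyadic cubes with side in $[\delta,2\delta)$, and such cubes are unions of $2s$-cells. By minimality, $|F_{i',2s}|\le C\nu(s)$. The zone is a union of at most $k$ covers, which gives the volume bound.

Summing a geometric series at each point of $\mathcal X$ shows that
$$\sum_{s\ge\tau}s^{-p}\nu(s)\le C\,(H_{f_0}(\varepsilon)+m). \tag{7}$$
Under (1), this gives $|Z_{j,t}|\le nt^p$.

*Part (d).* Condition on a history through survey $j$ for which the conclusions above hold and $Q\subseteq W_j(m^2t^{p+2})$. The target is then a candidate. By the zone bounds, (7) and (1),
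$$\sum_{s\ge t}b_s\le Ck^2\lambda_1(H_{f_0}(\varepsilon)+m)+Cn/\ell^2\le n/(2k).$$
So level $t$ is run. We analyze it as though it could not be abandoned, and show that it stays within its allowance. Since $A\ge15$ and $\lambda_i\ge i$,
$$\sum_{i\le r}e^{-\sigma_i}\le\frac1{40k},\qquad \sum_{i<r}e^{-\sigma_i}\sigma_{i+1}\le Ak\sum_{i\ge1}e^{-(Ak-1)i}\le\frac1{40k}. \tag{8}$$
The cost has three parts.

- The first round costs at most $C_P\sigma_1K_tt^{-2}$.
- By (6), there are at most $Cmt^2/\ell^2$ exceptional candidates. Probing them in every round costs at most $Cm\ell\le n/\ell^3$.
- A non-exceptional candidate survives round $i$ with probability at most $e^{-\sigma_i}$. By (8) and Markov's inequality, these candidates cost at most $C_PK_tt^{-2}$ after the first round, except with probability $1/(40k)$.

The total is at most $b_t$. By (8), the target survives all rounds except with probability $1/(40k)$.

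The non-exceptional survivors of round $r$ have expected volume at most $n^{-A}$. A cell has volume $\gtrsim n^{-D/2}$, so with probability $1-O(1/n)$ there are none. After round $r-1$ their expected volume is at most $|Z_{j,t}|\log^{-A}n$. It exceeds $|Z_{j,t}|\log^{2-A}n$ with probability at most $\log^{-2}n$. The exceptional survivors in a recorded set are bounded by (6).

Thus (d) fails for a given survey with probability at most $1/(10k)$. The total failure probability is at most $1/10+2/n\le1/4$. ∎

### 5.3 Proof of Theorem 2

Let $N_j(S)$ be the number of queries in $S$ during the first $j$ rounds. Let $\mathcal F_j$ be generated by the seed and the responses of those rounds. Note that $N_{j+1}(S)$ is $\mathcal F_j$-measurable.

**Lemma 3.** If $|f-g|\le t\mathbf 1_S$, $E\in\mathcal F_j$ and $I\ge0$, then
$$\Pr_f[E,\ N_j(S)\le It^{-2}]\le\big(e^I\Pr_g[E]\big)^{1/2}.$$

We will use random triples $(f,g,S)$, independent of the seed and the noise. Then $\Pr_f$ and $\Pr_g$ also average over the triple, and $E$ may depend on it. Lemma 3 remains valid by Jensen's inequality.

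Call such a triple a *$(t,\pi)$-perturbation* if $|f-g|\le t\mathbf 1_S$ and $\Pr[x\in S\mid g]\le\pi$ for every $x$. A run on $g$ is conditionally independent of $S$ given $g$. Hence
$$\mathbb E_gN_j(S)\le\pi n,\qquad\Pr_g[\hat x\in S]\le\pi. \tag{9}$$

**Lemma 4.** For each $\eta>0$ there is $c>0$ such that the following holds for large $n$. Let $j\ge0$ and $r\ge1$. If a $(t,\pi)$-perturbation has $\pi\le n^{-\eta}$ and $\pi nt^2\le c\log_{(r)}n$, then every $(j+r)$-round algorithm satisfies
$$\Pr_f[\hat x\in S,\ N_j(S)\le t^{-2}]\le1/4 .$$

Both lemmas are proved below. Fix a smooth, radially nonincreasing function $\chi:\mathbb R^d\to[0,1]$ that equals $1$ on $\mathbb B(0,1/2)$ and vanishes outside $\mathbb B(0,1)$. Draw $z$ uniformly from $L_{f_0}(\varepsilon)$. With $h=K\varepsilon^{1/\alpha}$, set
$$g=f_0,\qquad f=f_0-2\varepsilon\chi((\cdot-z)/h),\qquad S=\mathbb B(z,h).$$

The hypothesis implies $\varepsilon^p\lesssim(\log n)/n$, so $h\le1$. For a large constant $K$ we then have $f\in\Sigma^\alpha(M)$. Also $f(z)\le f_0^*-\varepsilon$, so every point outside $S$ has error at least $\varepsilon$.

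This is a $(2\varepsilon,\pi)$-perturbation with
$$\pi=\frac{C\varepsilon^D}{\mu_{f_0}(\varepsilon)}\le\frac{Cc\log_{(B)}n}{n\varepsilon^2}\le n^{-\eta}.$$
For small $c$, Lemma 4 applies with $j=0$ and $r=B$. Hence for some $z$ the error is at least $\varepsilon$ with probability at least $3/4$. ∎

#### 5.3.1 Proof of Lemma 3

Let $\Lambda_f$ be the likelihood ratio of $f$ to $g$ on $\mathcal F_j$. For Gaussian noise,
$$\Lambda_f^2=\Lambda_{2f-g}\exp\Big\{\sum_i(f-g)^2(x_i)\Big\},$$
where the sum is over the queries of the first $j$ rounds. On $\{N_j(S)\le It^{-2}\}$ the exponential is at most $e^I$. Since $\mathbb E_g\Lambda_{2f-g}=1$, the Cauchy–Schwarz inequality gives the result. ∎

#### 5.3.2 Proof of Lemma 4

If $r>\log^*n$, then (9) bounds the Kullback–Leibler divergence of $\Pr_g$ from $\Pr_f$ by $\pi nt^2/2\le c/2$. Pinsker's inequality gives $\Pr_f[\hat x\in S]\le\pi+\sqrt c/2$, which suffices.

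Otherwise define $\lambda_i$ as in Section 4.3. Put $b=\min\{\eta,1\}/2$, $I_0=1$, and $I_i=b\lambda_i$ for $1\le i\le r$. Let $E_i=\{N_{j+i}(S)\le I_it^{-2}\}$. Since $E_{i+1}\in\mathcal F_{j+i}$, Lemma 3, (9) and Markov's inequality give
$$\Pr_f[E_i\setminus E_{i+1}]\le(e^{I_i}c\lambda_1/I_{i+1})^{1/2}.$$
For $i=0$ this equals $(ec/b)^{1/2}$. For $i\ge1$ it is at most $(c\lambda_ie^{-\lambda_i/2}/b)^{1/2}$. As $\lambda_i\ge i$, these bounds sum to at most $C(c/b)^{1/2}$, uniformly in $r$.

Finally, Lemma 3 gives
$$\Pr_f[E_r,\ \hat x\in S]\le(n^b\pi)^{1/2}\le n^{-\eta/4}.$$
Adding these estimates and taking $c$ small proves the lemma. ∎

### 5.4 Proof of Theorem 3

#### 5.4.1 Upper bounds in (a) and (b)

We use the algorithm of Section 4 with a constant number of surveys. As in Section 5.2, it suffices to contradict (5) on the event of Lemma 2. Part (b) of that lemma now gives $|Z_{j,t}|\le Kt^\beta$ for a constant $K\ge1$.

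Given a solution of (3), put $t_i=m^{-a_i}$ and $y_i=t_i^\beta$. Then $y_{i+1}=mt_i^p$ for $i=0,1$, and
$$y_{i+1}=\max\{mt_i^p,\ mt_i^2y_{i-1}\}\qquad(i\ge2).$$

*Claim.* Let $i\ge1$ and $a_i\le a_*$, and suppose that a survey has width $Ky_{i+1}$. Then at least one of the following holds:

- a survey one round later has width $Ky_i$;
- $y_{i+1}>mt_i^p$, and a survey two rounds later has width $Ky_{i-1}$.

To prove this, let $t$ be the level of the target. If $t\le t_i$, the zone has volume at most $Ky_i$, which is the first alternative. If $t>t_i$, Lemma 2(a) gives $y_{i+1}>mt_i^p$. Hence $i\ge2$ and $y_{i+1}=mt_i^2y_{i-1}$. Also $t\ge m^{-a_*}$, so $Kt^\beta\le\ell mt^p$. Lemma 2(c) then gives the second alternative.

*Part (a).* Take $a_0=a$, $\varepsilon=2m^{-a}$ and $r=1$, and survey in each of the $B$ rounds. Since $a_B\le0$, the first survey has width $Ky_B$. By Proposition 2(1), all $a_i\le a_*$. Repeated use of the claim shows that the last survey has width
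$$Ky_1=Km^{1-pa}\le Km\tau^p.$$
This contradicts Lemma 2(a). Since $a<1/2$, we have $\varepsilon\lesssim n^{-a}\log^6n$.

*Part (b).* Let $B^\circ\in\{B^*,B^*+1\}$ be the least index with $\rho_{B^\circ}>a_*$, and put $r=B-B^\circ+2\ge2$. We may assume $r\le\log^*n$, since larger $r$ changes the claimed rate only by a constant. Survey in rounds $1,\dots,B^\circ-2$ and in round $B$. Take $\varepsilon=C(\log_{(r)}n/n)^{a_*}$ with $C$ large. Then (2) implies (1), and $\tau\ge n^{-a_*}$.

Choose $a_0$ slightly larger than $a_*$. By Proposition 2 and continuity,
$$a_{B^\circ}<0,\qquad (p+2)a_*-2<\beta a_3<\beta a_*,\qquad y_4=mt_3^p .$$
Apply the claim at indices $i\ge3$. The last equality rules out a jump from $y_4$ to $y_2$. So survey $j=B^\circ-2$ has width $Ky_3$, and $Ky_3\le m^2\tau^{p+2}$ for large $n$.

Let $t$ be the level of its target. If $|Z_{j,t}|\le\ell mt^p$, the check lists a set containing the target with volume at most $m\tau^p$. Otherwise $Kt^\beta>\ell mt^p$, so $t\le m^{-a_*}$ and
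$$|Z_{j,t}|\le Km^{1-pa_*}\le K\ell^{6p}m\tau^p .$$
Since $A=6p+3$, Lemma 2(d) lists a set containing the target with volume at most $2m\tau^p$ by the end of round $j+r-1=B-1$.

In both cases the last survey has width $2m\tau^p$, contradicting Lemma 2(a). ∎

#### 5.4.2 Upper bound in (c)

Here it is enough to keep a constant number of cells. Let $f_0\in\Theta_D$ and $\|f-f_0\|_\infty\le2\varepsilon$. There is an integer constant $K$ such that, for $\varepsilon\le t\le1$ and $u\ge1$,
$$\#\{t\text{-cells }Q:\ f_Q<f^*+ut\}\le Ku^D. \tag{10}$$
Indeed, these cells meet $L_{f_0}(5ut)$, and we can apply (A2) with $\delta=t^{1/\alpha}$. If $5ut$ or $\delta$ exceeds $c_0$, the total number of $t$-cells is already $O(u^D)$.

For constants $G,K'$ to be chosen, put
$$t_0=\varepsilon=K'n^{-(1-\theta^B)/2},\qquad t_{i+1}^D=nt_i^p/(G4^i).$$
The numbers $v_i=nt_i^2$ satisfy $v_{i+1}=v_i^{1/\theta}(G4^i)^{-2/D}$. Taking logarithms and summing gives
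$$|\theta^i\log v_i-\log v_0|\le C_G\qquad\text{for all }i. \tag{11}$$
For $K'$ large in terms of $G$, it follows that $v_i\ge G4^i$ and $v_B\ge n$. So $(t_i)$ is nondecreasing, and there is a first $j\le B$ with $t_j\ge1$.

Start with the single cell $\mathcal X$. For $i=j-1,\dots,0$, spend one round probing all $t_i$-cells inside the retained cells, with confidence $\sigma(i+1)$ for a constant $\sigma$. Retain the $K$ cells with the lowest estimates, or all cells if there are fewer. At the end, output $x_Q$ for the cell with the lowest estimate. The round with index $i$ costs at most $CK\sigma(i+1)n/(G4^i)$. The total is at most $n$ for $G$ large in terms of $K$ and $\sigma$.

Require each probe to satisfy (4) with $u=\max\{1,(f_Q-f^*)/t_i\}$. By (10), some probe violates this with probability at most
$$K\sum_{i\ge0}\sum_{u=1}^\infty(u+1)^De^{-\sigma(i+1)u^2},$$
which is at most $1/4$ for large $\sigma$.

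On the remaining event, the cell containing $x^*$ has estimate at most $f^*+t_i/8$. Every cell with $f_Q\ge f^*+t_i$ has estimate at least $f^*+7t_i/8$. By (10) with $u=1$, the cell containing $x^*$ is always retained. The cell selected at the end has $f_Q<f^*+t_0$, so its probe is accurate and $f(x_Q)\le f^*+t_0/4$. ∎

#### 5.4.3 Lower bounds

The hard functions consist of nested wells, each placed at random on the flat bottom of the preceding one. The following lemma is proved in Section 5.4.4. Put $\Gamma=4^{d+4}$.

**Lemma 5.** Let $k\ge1$ and $y_{-1}=0$. Suppose that positive numbers $t_0\le\dots\le t_k$ and $y_0,\dots,y_k$ satisfy
$$\Gamma t_0^D\le y_0\le\Gamma t_0^\beta,\qquad y_i=t_i^\beta\ \ (1\le i\le k),\qquad y_k=4^{-d},$$
and, for $0\le i<k$,
$$y_{i+1}\ge4^dy_i,\qquad y_{i+1}\ge\Gamma4^i\,nt_i^2\max\{t_i^D,y_{i-1}\}. \tag{12}$$
Then there is a $(t_0,t_0^D/y_0)$-perturbation $(f,g,S)$ such that $f\in\Theta_\beta$, $f\ge f^*+ct_0$ outside $S$, and every algorithm has
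$$\Pr_f[N_k(S)\le t_0^{-2}]\ge3/4.$$

Whenever we show that $\Pr_f[\hat x\in S]\le1/2$ for all $B$-round algorithms, it follows that $R_{n,B}\ge ct_0$. To see this, take $f$ itself as the reference function. For $B=k$, Lemma 3 and (9) give
$$\Pr_f[\hat x\in S]\le1/4+(e/\Gamma)^{1/2}\le1/2. \tag{13}$$

*Part (a).* The case $B=B^*$ follows from part (b), so let $B<B^*$. Start (3) at $a_0=\rho_B<a_*$. Then $a_0>\dots>a_B=0$. Take $k=B$, $t_i=\xi_in^{-a_i}$ and $y_0=\Gamma t_0^D$, with $\xi_k=4^{-d/\beta}$.

By (3), the powers of $n$ on the two sides of the second inequality in (12) agree. So (12) holds for large $n$ if the constants $\xi_{k-1},\dots,\xi_0\le1$ are chosen small enough, in that order. Now (13) gives $R_{n,B}\gtrsim n^{-\rho_B}$.

*Part (b).* Put $k=B^*-2$ and $r=B-k$. Start (3) at $a_0=\rho_{B^*-1}<a_*$, so that $a_*>a_1>\dots>a_{k+1}=0$. Take
$$t_0=\xi_0\Big(\frac{\log_{(r)}n}{n}\Big)^{a_*},\qquad y_0=t_0^\beta,\qquad t_i=\xi_in^{-a_{i+1}}\ \ (1\le i\le k),$$
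with $\xi_k=4^{-d/\beta}$.

Both $y_0$ and $nt_0^p$ equal $n^{-\beta a_*+o(1)}$, uniformly in $r$. This gives (12) for $i=0$, and also $y_0\le n^{-\beta a_1}$. For $i\ge1$, (12) then follows from (3) by choosing the constants as in part (a).

The perturbation has $\pi=t_0^{D-\beta}$, which is polynomially small, and
$$\pi nt_0^2=\xi_0^{p-\beta}\log_{(r)}n.$$
For small $\xi_0$, Lemma 4 with $j=k$ and Lemma 5 give $\Pr_f[\hat x\in S]\le1/2$.

*Part (c).* Put $t_0=\xi n^{-(1-\theta^B)/2}$ for a small constant $\xi$, and $y_0=\Gamma t_0^D$.

Suppose first that $t_0\ge n^{-1/2}$, and define $t_{i+1}^D=\Gamma^24^int_i^p$. By induction $t_{i+1}^D\ge\Gamma^2t_i^D$, so (12) holds. The calculation leading to (11) applies to this sequence as well, and gives $t_B\le4^{-\alpha}$ for small $\xi$. Raise $t_B$ to $4^{-\alpha}$ and apply (13) with $k=B$.

If $t_0<n^{-1/2}$, it suffices to prove $R_{n,B}\gtrsim n^{-1/2}$. Apply Lemma 5 with $k=1$, $t_0=n^{-1/2}$ and $y_0=\Gamma t_0^D$. Now $N_B(S)\le t_0^{-2}$ always holds. Lemma 3 gives $\Pr_f[\hat x\in S]\le(e/\Gamma)^{1/2}$ for every $B$. ∎

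#### 5.4.4 Proof of Lemma 5

*Construction.* Put $w_i=y_i^{1/d}$ and $r_i=\max\{4w_{i-1},t_i^{1/\alpha}\}$. The hypotheses give $r_i\le w_i$. Let $z_{k+1}$ be the center of $\mathcal X$. For $i=k,\dots,0$, draw $z_i$ uniformly from $\mathbb B(z_{i+1},w_i)$, and set $S_i=\mathbb B(z_i,r_i)$. Then $S_i\subseteq\mathbb B(z_{i+1},2w_i)$ and $S_k\subseteq\mathcal X$.

Define the $i$-th well by
$$g_i(x)=\sum_h t_i(h/r_i)^\alpha\,\chi((x-z_i)/h).$$
For $i\ge1$, the radius $h$ ranges over those numbers $4w_{i-1}2^j$, $j\ge0$, that are at most $r_i$. For $i=0$ it ranges over $r_02^{-j}$, $j\ge0$. For a small constant $c'$, put
$$f^{(i)}=-c'\sum_{j=i}^kg_j,\qquad f^{(k+1)}=0,\qquad (f,g,S)=(f^{(0)},f^{(1)},S_0).$$

The bumps in all these sums form one chain, each supported on the flat central ball of its predecessor. A bump of radius $h$ has height at most $h^\alpha$. The first bump of well $i$ has height at least $2^{-\alpha}t_i$, so $f\ge f^*+ct_0$ outside $S$.

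The $t_i$ increase geometrically for $i\ge1$. For small $c'$ we therefore have
$$|f-f^{(i+1)}|\le t_i\mathbf 1_{S_i}. \tag{14}$$
Also $\Pr[x\in S\mid g]\le(r_0/w_0)^d=t_0^D/y_0$, so the triple is a perturbation with the stated parameters.

*Smoothness.* Each bump lies in $\Sigma^\alpha(C)$, and the radii decrease geometrically. The series and its derivatives of order less than $\alpha$ therefore converge uniformly, with bounded sums. It remains to bound the Hölder seminorm.

If $\alpha<1$, this follows from $\sum_h\min\{h^\alpha,Ch^{\alpha-1}\delta\}\le C\delta^\alpha$ for all $\delta>0$. If $\alpha\ge1$, at most one bump has a nonzero derivative of positive order at any given point. For $\alpha=1$ the partial sums are thus uniformly Lipschitz. For $\alpha>1$, at most two bumps contribute to an increment of a top-order derivative. Hence $f\in\Sigma^\alpha(M)$ for small $c'$, independently of $k$.

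*Level sets.* Because the bumps form a chain, each $L_f(s)$ is either $\mathcal X$ or a ball. So (A2) holds with $C_0$ depending only on $d$. If $L_f(s)=\mathcal X$, then $s\gtrsim t_k\gtrsim1$. Otherwise there is a bump of some radius $h$ whose support contains $L_f(s)$, and $s$ is at least $c'$ times the height of the next bump. There are two cases.

- If both bumps belong to well $i$, then $r_i=t_i^{1/\alpha}$ and the next height is $(h/2)^\alpha$. Hence $h^d\le h^{\alpha\beta}\lesssim s^\beta$.
- If the next bump is the first of well $i-1$, then $h^d=4^dy_{i-1}\lesssim t_{i-1}^\beta\lesssim s^\beta$.

Thus $f\in\Theta_\beta$ when $C_1$ is large.

*Query counts.* Let $E_i=\{N_{k-i}(S_i)\le t_i^{-2}\}$. The event $E_k$ always holds. Fix $i<k$. The function $f^{(i+2)}$ is determined by the centers $z_j$ with $j\ge i+2$. Given these, any fixed point lies in $S_i$ with probability at most $r_i^d/y_{i+1}$. By Markov's inequality and (12),
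$$\Pr_{f^{(i+2)}}[E_i^c]\le nt_i^2r_i^d/y_{i+1}\le4^{d-i}/\Gamma=4^{-i-4}.$$
Given the centers, $E_i\in\mathcal F_{k-i-1}$. Lemma 3, applied with (14) at index $i+1$, gives
$$\Pr_f[E_{i+1}\setminus E_i]\le\sqrt e\,2^{-i-4}.$$
These bounds sum to less than $1/4$, so $\Pr_f[E_0]\ge3/4$. ∎

## 6 Conclusion

With regular level sets, the local rates of [1] need little adaptivity. Away from the parametric rate, a constant number of rounds gives the optimal exponent, and further rounds affect only iterated logarithms. At $\beta=d/\alpha$, order $\log\log n$ rounds are necessary and sufficient.

Two gaps remain in Theorem 3: the logarithmic factors for $B<B^*$, and one round at the isolated values of $\beta$ where $\rho_{B^*}=a_*$. Like the algorithm of [1], ours use $\alpha$ and $M$. The schedule for Theorem 3(b) also depends on $\beta$, and the algorithm for Theorem 3(c) uses the constants of the class.

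## Appendix: Additional Proofs

**Proof of Proposition 1.** Let $\varepsilon$ be the stated maximum. For $t>\varepsilon$ we have $t^{-p}\mu_{f_0}(t)\le n/\log^\omega n$, and always $\mu_{f_0}\le1$. Since $\varepsilon\ge n^{-1/2}$, (2) gives
$$H_{f_0}(\varepsilon)\le1+pn\log^{1-\omega}n.$$
As $k\le\log n$ and $\omega>5$, condition (1) holds with $r=1$ for large $n$. ∎

**Proof of Proposition 2.** Part 1 follows from $\beta(a_{i+1}-a_i)\le(p-\beta)(a_i-a_*)$.

For the other parts take $a_0=a_*$, and note that $\rho_B\ge a_*$ exactly when $a_B\le0$. Direct calculation gives $a_1=a_2=a_*$ and
$$\beta a_3=(p+2)a_*-2=(2\beta-D)a_* .$$
Since $D(2\beta-D)<\beta^2$, we have $Da_3<\beta a_2$. This proves part 2.

For $i\ge2$ we have $\beta a_{i+1}\le\beta a_{i-1}-(1-2a_*)$, and $a_*<1/2$. So $B^*$ is finite, and part 1 gives $a_{B^*+1}<0$. The conditions $a_3\le0$ and $a_4\le0$ simplify to $\beta\le D/2$ and $\beta^2\le p(D-\beta)$, respectively. This proves part 3.

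For part 4, write $a_i=a_*(1-\zeta_i(D-\beta)/\beta)$. Then $\zeta_1=\zeta_2=0$, and for $i\ge2$,
$$\zeta_{i+1}=\max\{p\zeta_i/\beta,\ \ 2\zeta_i/\beta+\zeta_{i-1}+1\}.$$
By induction, $\zeta_B$ is nonincreasing in $\beta$. The equality $\rho_B=a_*$ means $\zeta_B=\beta/(D-\beta)$, and the right side is strictly increasing in $\beta$. ∎
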